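# A Short Proof for Uniform Line Restoration on Complete Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gendreau, Labbé and Wynants determined the least integer spare capacity that protects every edge of a complete graph on $n\ge3$ nodes against single failures, under unit costs and a uniform requirement $r$. Their proof relies on Harary's connectivity theorem. We give a short proof that uses only the max-flow min-cut theorem. One explicit family of disjoint paths serves for all parities of $n$ and $r$. We also shorten their NP-completeness proof and, still with uniform data on a complete graph, solve the fractional problem for every complete multipartite requirement graph.

**Keywords:** Network synthesis, line restoration, edge connectivity, Harary graphs.

## 1 Introduction

In the *line restoration* problem, spare capacity must be placed on a network so that the traffic of any one failed edge can be rerouted between its ends. Gendreau, Labbé and Wynants [5] study the case of a complete graph with unit costs and a common requirement $r$. They show that this case is NP-complete, obtain bounds and exact solutions for fractional capacities, and solve the integer problem when all edges are protected. We take this last result [5, Propositions 9–13] as the main theorem: for $n\ge3$ nodes and every integer $r\ge1$, an explicit solution attains the optimal cost

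$$\left\lceil \frac n2\left(r+\left\lceil\frac r{n-2}\right\rceil\right)\right\rceil .$$

The difficult step is to show that the solution is feasible. For this, [5] invokes the theorem of Harary [6] that a certain graph with $n$ nodes and $\lceil nd/2\rceil$ edges is $d$-connected. For even $d$, Harary's theorem has a short proof by inspecting gaps between deleted nodes on a circle; see Bondy and Murty [1, Section 3.3] or, recently, Diko and Mazák [2, Appendix C]. Odd $d$ requires a further argument, which [1] leaves as an exercise. Only edge connectivity matters for restoration. Fulkerson and Shapley [4] obtain $d$-edge-connected graphs with the same number of edges by another method. Mader [9] shows that the edge connectivity of a connected vertex-transitive graph equals its degree, but this does not apply when $n$ and $d$ are both odd.

We replace these results by one observation. Every cut separates two consecutive nodes $i$ and $i+1$ of the circle. The neighbours of $i$ divide the rest of the circle into arcs, each of which *starts* at a neighbour of $i+1$ and *ends* at a neighbour of $i$. These arcs are the required disjoint paths. No induction, uncrossing or classification of cuts is needed, and parity enters only in listing the neighbours. We have not found this argument in earlier work. The graphs are Harary's, and the optimal solution and the idea of the lower bound are those of [5].

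Section 2 fixes the notation. Section 3 replaces the three reductions of [5] by a single one. Section 4.1 treats fractional capacities and answers the question on unequal multipartite graphs left open in [5]. The main theorem is proved in Section 4.2, which depends only on Section 2.

## 2 Problem description

An instance of the line restoration problem $LR$ consists of a graph $G=(N,E)$, edge costs, a set $\Gamma\subseteq E$ of *protected* edges, and a requirement $r^e$ for each $e\in\Gamma$. A vector $y\in\mathbb Z_+^E$ of capacities is *feasible* if, for each $e\in\Gamma$, it supports a flow of value $r^e$ between the ends of $e$ in $G-e$. We seek a feasible vector of least cost.

In the uniform problem $ULR(r)$, the graph $G$ is complete on $n\ge3$ nodes, all costs are 1, and all requirements equal a positive integer $r$. Its relaxation to real capacities is $FULR(r)$. As in [5], the *requirement graph* $G^r=(N,\Gamma)$ is assumed to be connected.

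For $\emptyset\ne S\subsetneq N$, the *cut* $\delta(S)$ is the set of edges with exactly one end in $S$, and $y(\delta(S))$ is its total capacity. By the max-flow min-cut theorem [3], the largest flow between two nodes equals the least capacity of a cut separating them. Hence $y$ is feasible for a uniform instance if and only if

$$y(\delta(S))\ \ge\ r+y_e\qquad\text{for every cut }\delta(S)\text{ and every }e\in\Gamma\cap\delta(S). \tag{1}$$

The *degree* of a node $i$ is $y(\delta(\{i\}))$. The cost of $y$ is half the sum of the degrees. Every cut of the complete graph has $|S|(n-|S|)\ge n-1$ edges.

## 3 Problem complexity

The following statement combines Propositions 1 and 3 of [5]. We keep their link with Hamiltonian cycles and the standard device of splitting nodes, but split only one node. The reduction from Steiner trees is unnecessary.

**Proposition 1** *The decision version of $ULR(2)$ is NP-complete. Consequently, that of $LR$ is strongly NP-complete.*

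**Proof**
Both problems are in NP, since no capacity need exceed the largest requirement and feasibility can be checked by maximum flows. We reduce from the problem of deciding whether a graph $F$ with at least three nodes has a Hamiltonian cycle, which is NP-complete [7].

Replace one node $v$ of $F$ by a path $(v',a,b,v'')$, joining both $v'$ and $v''$ to the neighbours of $v$. Call the result $F^*$, and let $n$ be its number of nodes. A Hamiltonian cycle of $F^*$ must contain this path, so $F^*$ is Hamiltonian if and only if $F$ is. Let $G^r$ be the complement of $F^*$. It is connected, because it contains $\{a,v''\}$, $\{b,v'\}$ and all edges from $a$ and $b$ to the nodes of $F-v$.

Unit capacities on a Hamiltonian cycle of $F^*$ satisfy (1) with $r=2$ and cost $n$. Conversely, let $y$ be feasible with cost at most $n$. By (1), every cut has capacity at least 2. All degrees are therefore exactly 2, and (1) forces $y_e=0$ on $\Gamma$. Thus $y$ is a connected 2-regular multigraph using only edges of $F^*$, that is, a Hamiltonian cycle of $F^*$.

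No number in the instance exceeds $n$, which gives the second claim. ∎

## 4 Solutions of the $ULR(r)$ problem

### 4.1 Fractional capacities

Complete graphs, stars, complete bipartite graphs and complete multipartite graphs with equal classes are treated separately in [5, Lemma 3 and Propositions 5–7]. Averaging (1) over one cut handles all of them, and unequal classes as well.

**Proposition 2** *Consider an $FULR(r)$ instance.*

*(i) If all $m$ edges of some cut are protected, every feasible solution costs at least $\dfrac{nrm}{2(m-1)}$.*

*(ii) If $G^r$ is complete multipartite, with at least two classes and class sizes $n_1\le n_2\le\cdots$, then this bound with $m=n_1(n-n_1)$ is the optimal cost.*

**Proof**
(i) Let the cut be $\delta(A)$, and let $\bar y$ be the mean capacity of its edges. Averaging (1) over these edges gives $m\bar y\ge r+\bar y$, so $\bar y\ge r/(m-1)$. Also by (1), both ends of each $e\in\delta(A)$ have degree at least $r+y_e$. Averaging again shows that the mean degree is at least $r+\bar y$, both in $A$ and in $N\setminus A$. The cost is therefore at least $n(r+\bar y)/2\ge nrm/(2(m-1))$.

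(ii) Part (i) applies to the cut around a smallest class. To attain the bound, we may scale so that $r=m-1$. Put capacity 1 on each protected edge, and set $c_j=m-n+n_j\ge0$. Inside class $j$, put $c_j/(n_j-1)$ on every edge or, if $n_j\ge3$ and fewer edges are wanted, $c_j/2$ on each edge of a spanning cycle. A class with one node has $c_j=0$ and receives nothing. Every degree is then $n-n_j+c_j=m$, so the cost is $nm/2$, as required.

If $S$ is a union of classes, its cut has capacity $|S|(n-|S|)\ge m$. If $S$ splits class $j$, the edges inside that class contribute at least $c_j$ to the cut. Each of the $n-n_j$ other nodes contributes at least one more unit, through an edge to that class. So every cut has capacity at least $m=r+1$, and (1) holds. ∎

For completeness we recover Theorems 1 and 2 of [5], whose original proofs are already short.

**Corollary 1** *The optimal cost of any $FULR(r)$ instance lies in $\left[\frac{nr}2,\frac{n(n-1)r}{2(n-2)}\right]$. The constant vector $y_e=r/(n-2)$ is feasible, with relative error at most $1/(n-2)$. It is optimal if $G^r$ has a node of degree $n-1$. The lower end of the interval is attained if the complement of $G^r$ is Hamiltonian.*

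**Proof**
Every degree is at least $r$ by (1), which gives the lower end. The constant vector satisfies (1) because each cut has at least $n-1$ edges. Its cost is the upper end, which is $1+1/(n-2)$ times the lower end. For a node of degree $n-1$, apply Proposition 2(i) with $m=n-1$. Finally, capacity $r/2$ on an unprotected Hamiltonian cycle satisfies (1) and costs $nr/2$. ∎

### 4.2 Integral capacities

Number the nodes $0,\dots,n-1$, with addition modulo $n$. For $2\le d\le n-1$, put $p=\lfloor d/2\rfloor$ and $h=\lfloor n/2\rfloor$. Harary's graph $H_d$ is defined as follows.

- Every node $v$ is joined to $v\pm1,\dots,v\pm p$.
- If $d$ is odd, the chords $\{v,v+h\}$, $0\le v\le h$, are added.

The first rule gives $np$ edges, since $2p<n$. For odd $d$ we have $2p\le n-2$, so $p<h$ and the chords are new edges. There are $\lceil n/2\rceil$ of them, as the first and last coincide when $n$ is even. Thus $H_d$ is a simple graph with $\lceil nd/2\rceil$ edges.

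**Lemma 1** *Every cut contains at least $d$ edges of $H_d$.*

**Proof**
The cut separates $i$ from $i+1$ for some $0\le i\le n-2$. It suffices to find $d$ edge-disjoint paths between these two nodes.

Both nodes have a neighbour at each of the offsets $1,\dots,p$ and $n-p,\dots,n-1$. If $d$ is odd, the chords give them one more common offset, namely $h$ when $i<h$ and $n-h$ when $i\ge h$. So there are $d$ offsets

$$1=s_1<s_2<\dots<s_d=n-1$$

such that, for every $j$, node $i$ is adjacent to $i+s_j$ and node $i+1$ is adjacent to $i+s_j+1$. For $1\le j<d$, take the path

$$i+1,\quad \underbrace{i+s_j+1,\ \ i+s_j+2,\ \ \dots,\ \ i+s_{j+1}}_{\text{consecutive nodes of the circle}},\quad i .$$

The interiors of these $d-1$ paths are nonempty, pairwise disjoint arcs that avoid $i$ and $i+1$. The edge $\{i,i+1\}$ is the last path. ∎

For example, with $n=7$, $d=5$ and $i=0$, the offsets are $1,2,3,5,6$. The paths are $(1,2,0)$, $(1,3,0)$, $(1,4,5,0)$, $(1,6,0)$ and $(1,0)$.

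**Theorem 1 (Gendreau, Labbé and Wynants)** *Let $G^r$ be complete on $n\ge3$ nodes, and let $r\ge1$ be an integer. Write $r=k(n-2)+t$ with integers $k\ge0$ and $1\le t\le n-2$. An optimal solution of $ULR(r)$ puts capacity $k+1$ on the edges of $H_{t+1}$ and capacity $k$ on all other edges. Its cost is*

$$\left\lceil\frac{n(r+k+1)}2\right\rceil=\left\lceil \frac n2\left(r+\left\lceil\frac r{n-2}\right\rceil\right)\right\rceil . \tag{2}$$

**Proof**
By Lemma 1, every cut has capacity at least $k(n-1)+t+1=r+k+1$. No edge has capacity above $k+1$, so (1) holds. The cost is $kn(n-1)/2+\lceil n(t+1)/2\rceil$, which equals (2).

Conversely, take any feasible integer solution and any node, and let $e$ be an edge of largest capacity at that node. By (1), the other $n-2$ edges there have total capacity at least $r>k(n-2)$. One of them has capacity at least $k+1$, and hence so does $e$. Every degree is therefore at least $r+k+1$. Since the cost is an integer, it is at least (2). ∎

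This is the solution given in [5]. Because $H_{n-1}$ is complete, the choice $1\le t\le n-2$ includes the multiples of $n-2$, which need no separate treatment.

**Corollary 2** *When $G^r$ is complete, $ULR(r)$ can be solved with $O(n^2)$ arithmetic operations.*

## 5 Conclusion

With unit costs, a uniform requirement and all edges of the complete graph protected, the integer optimum follows from two observations. The heaviest edge at each node gives the lower bound, and the arcs between successive neighbours of a node give feasibility. Lemma 1 establishes the edge connectivity of Harary's graphs, which is all that restoration requires; it does not reprove their node connectivity. For fractional capacities and a complete multipartite requirement graph, the optimum depends only on $n$, $r$ and the size of the smallest class.
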